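\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Finite time arrival at Nash equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Nash equilibrium of a uniformly monotone game of integral functionals on a domain in $\R^d$ is the large time limit of solutions of
$$
\partial_tu_j=\dv(\nabla_{p_j}L_j(\nabla u_1,\dots,\nabla u_N))+h_j
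$$
$(j=1,\dots,N)$. We ask whether it can be reached in finite time. For smooth Lagrangians $L_j$ and $h\in L^m$ with $2\le m\le\infty$, we show that this is possible exactly when $d\ge 3$ or $d=m=2$. Our proof of impossibility in the remaining cases uses no symmetry of the system, but it does use infinite differentiability. This is unavoidable: for every $k$, we construct a three player game on an interval with $C^k$ Lagrangians whose equilibrium is reached in finite time by a smooth solution.
\end{abstract}

\section{Introduction}
We begin by recalling a class of games played in a Sobolev space. Let $\Omega\subset\R^d$ be a bounded domain with smooth boundary and $h=(h_1,\dots,h_N)\in L^2(\Omega)^N$. Player $j$ selects $v_j\in H^1_0(\Omega)$ and pays
$$
f_j(v)=\int_\Omega L_j(\nabla v_1,\dots,\nabla v_N)-h_jv_j\;dx .
$$
A profile $v$ is a {\it Nash equilibrium} if no player can lower her cost by changing only her own component. Write
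$$
A(p):=(\nabla_{p_1}L_1(p),\dots,\nabla_{p_N}L_N(p)),\qquad p\in\R^{Nd},
$$
and assume there is $\theta\in(0,1]$ such that
\begin{equation}\label{mono}
(A(p)-A(p'))\cdot(p-p')\ge\theta|p-p'|^2,\qquad |A(p)-A(p')|\le\theta^{-1}|p-p'|
\end{equation}
for all $p,p'$. The game then has exactly one equilibrium $v$, which is the weak solution of $-\dv A(\nabla v)=h$ in $H^1_0(\Omega)^N$.

Awi, Hynd and Mawi \cite[section 4.3]{AHM} proposed approximating $v$ with the flow
\begin{equation}\label{flow}
\begin{cases}
\partial_tu=\dv A(\nabla u)+h&\text{in }\Omega\times(0,\infty)\\
\;\;\;u=0&\text{on }\partial\Omega\times(0,\infty).
\end{cases}
\end{equation}
By a {\it solution} we mean a Lipschitz path $u:[0,\infty)\to L^2(\Omega)^N$ with values in $(H^2\cap H^1_0)^N$ which satisfies \eqref{flow} almost everywhere. For smooth $L_j$, they proved that each initial condition in $(H^2\cap H^1_0)^N$ determines a solution, and that
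$$
\|u(t)-v\|\le e^{-\lambda t}\|u(0)-v\|
$$
for some $\lambda>0$. Here and below, $\|\cdot\|$ is the $L^2$ norm and $\|\cdot\|_q$ is the $L^q$ norm.

This estimate leaves open whether the approximation ever becomes exact. Let us say that a solution {\it arrives} if $u(0)\ne v$ and $u(T)=v$ for some $T<\infty$. Can a solution arrive?

If all players share one $C^3$ Lagrangian and $u$ and $v$ are smooth, then $u-v$ solves a symmetric linear system with Lipschitz coefficients, and the backward uniqueness theorem of Lions and Malgrange \cite{LM} says no. In a general game, however, $DA$ is not symmetric, and the equilibrium need not be smooth. We will see that either feature can change the answer.

\subsection{Two simple examples}
Take $\Omega=(0,\pi)$, $h=0$, $b\in\R$, and the zero-sum game
$$
L_1(p)=-L_2(p)=\tfrac12p_1^2-bp_1p_2-\tfrac12p_2^2.
$$
The function $w=u_1+iu_2$ solves $w_t=(1+ib)w_{xx}$, so
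$$
w=\sum_{n\ge1}c_ne^{-(1+ib)n^2t}\sin(nx).
$$
Each frequency decays separately, and no solution arrives.

Now let the strength $b$ of the conflict vary with position. Direct computation shows that
\begin{equation}\label{model}
w_t=((1+ix)w_x)_x
\end{equation}
has the solution
$$
w=\frac1{T-t}\exp\left(-\frac{1+ix}{T-t}\right).
$$
Its frequency becomes infinite at time $T$, and $w$ vanishes at that moment. This is not an arrival, as $w$ satisfies no boundary condition and \eqref{model} depends explicitly on $x$. We will repair both defects with the help of a third player and a nonlinear term which vanishes to high order.

\subsection{The general problem}
Our first theorem settles the question for smooth games.

\begin{thm}\label{main1}
Consider $L_1,\dots,L_N\in C^\infty(\R^{Nd})$ which satisfy \eqref{mono}.
\begin{enumerate}
\item[$(i)$] Suppose that $d=1$, or that $d=2$ and $h\in L^m(\Omega)^N$ for some $m>2$. Then no solution arrives. Moreover, for each solution with $u(0)\ne v$ there are $C,\beta>0$ such that
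\begin{equation}\label{lower}
\|u(t)-v\|\ge \exp\left(-C(1+t)^\beta\right),\qquad t\ge0.
\end{equation}
\item[$(ii)$] For each $d\ge2$, there is such a game on a ball $\Omega\subset\R^d$, with $h\in L^2(\Omega)^N$, which has an arriving solution. If $d\ge3$, we can take $h\in C^\infty_c(\Omega)^N$.
\end{enumerate}
\end{thm}

Part $(i)$ rests on Proposition \ref{regular} below, which excludes arrival in every dimension for solutions bounded in $W^{2,q}$ with $q>d$. Accordingly, the equilibria in part $(ii)$ have a singular point, although the difference $u-v$ is smooth.

It is natural to expect that a few derivatives of the $L_j$ suffice for part $(i)$, as they do in the theorem of Lions and Malgrange. Our second theorem shows that no fixed number does.

\begin{thm}\label{main2}
Let $k\ge2$ be an integer. There is a three player game on an interval $\Omega$ which satisfies \eqref{mono}, with
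$$
L_j(p)-\tfrac12p_j^2\in C^k_c(\R^3)\quad(j=1,2,3)\qquad\text{and}\qquad h=(0,0,-1),
$$
and which has an arriving solution $u\in C^\infty(\overline\Omega\times[0,\infty))^3$.
\end{thm}

We prove Theorem \ref{main1}$(i)$ in section \ref{NonSect}, Theorem \ref{main2} in section \ref{OneSect}, and Theorem \ref{main1}$(ii)$ in section \ref{HighSect}. The examples of the last section are not potential games, and we do not control the third derivatives of their Lagrangians at infinity. We do not know whether either point can be improved when $d\ge3$.

Let us also comment on earlier work. Finite time extinction is familiar for singular equations such as the $p$-Laplace flow with $p<2$ \cite{DiB}, which \eqref{mono} excludes. The classical backward uniqueness theorems \cite{LM,Gh} require a symmetric principal part, and arguments based on analyticity in time \cite{An} require an analytic nonlinearity. In the opposite direction, Miller \cite{Mi} built a linear parabolic equation with a solution that vanishes in finite time, and Del Santo and Prizzi \cite{DP} found the sharp modulus of continuity in time which prevents this. Those counterexamples depend on rough time dependent coefficients, whereas \eqref{flow} is autonomous. We know of no previous example of arrival for \eqref{flow}, nor of a previous proof of nonarrival for nonsymmetric and nonanalytic $A$.

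Several of our tools are borrowed. The complex scaling of time in section \ref{NonSect} is the parameter trick of Angenent \cite{An}, and the planar regularity argument follows Ne\v cas and \v Sver\'ak \cite{NS}. The wave packet in section \ref{OneSect} is akin to the pseudomodes of Davies \cite{Da}, and the flat solutions of the heat equation in section \ref{HighSect} are of the type introduced by Tychonoff \cite{Ty}. Finally, we choose the solution first and fit the nonlinearity to it afterwards, as is done for singular solutions in \cite{SY,Mo}.

\section{Nonarrival theorem}\label{NonSect}
In this section, the $L_j$ are smooth and satisfy \eqref{mono}. We recall two linear results and then use them to prove Theorem \ref{main1}$(i)$.

\subsection{Linear elliptic and parabolic systems}
The first result is from \cite{Me}. Its proof, a perturbation from the Laplacian, applies equally to systems.

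\begin{theorem}[Meyers's Estimate]
There are $q_0>2$ and $C$, depending only on $\theta$, $N$ and $\Omega$, with the following property. If $a$ is measurable, $a\xi\cdot\xi\ge\theta|\xi|^2$, $|a\xi|\le\theta^{-1}|\xi|$ and $y\in H^1_0(\Omega)^N$, then
$$
\|\nabla y\|_q\le C\|\dv(a\nabla y)\|_{W^{-1,q}},\qquad 2\le q\le q_0 .
$$
\end{theorem}

Next fix finite exponents $q,s$ with $q\ge2$, $q>d$ and $2/s+d/q<1$. We use the following spaces of $\C^N$ valued functions:
\begin{gather*}
\F=L^s(0,\infty;L^q),\qquad \E=W^{1,s}(0,\infty;L^q)\cap L^s(0,\infty;W^{2,q}\cap W^{1,q}_0),\\
\T=(L^q,W^{2,q}\cap W_0^{1,q})_{1-1/s,s}.
\end{gather*}
Recall that $\E\subset C_b([0,\infty);\T)$, $\T\subset C^1(\overline\Omega)$, and $\|y\|_\T\le C\|y\|_q^{1/s}\|y\|_{W^{2,q}}^{1-1/s}$.

\begin{theorem}[Maximal Regularity]
Suppose $a\in W^{1,q}(\Omega)$ and $a\xi\cdot\xi\ge\theta|\xi|^2$ for $\xi\in\R^{Nd}$. Then
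$$
z\mapsto(\partial_tz-\dv(a\nabla z),z(0))
$$
is an isomorphism from $\E$ onto $\F\times\T$.
\end{theorem}

\begin{rem}
Theorem 8.2 of \cite{DHP} gives this after a large constant is added to $-\dv(a\nabla\,\cdot)$. The constant can be removed because the operator has compact resolvent and its eigenvalues have positive real part; see \cite[section 3.5]{PS}.
\end{rem}

\subsection{Proof of Theorem \ref{main1}$(i)$}
We first treat regular solutions in any dimension.

\begin{prop}\label{regular}
Let $q\ge2$ and $q>d$. If a solution satisfies $\sup_{t\ge0}\|u(t)\|_{W^{2,q}}<\infty$ and $u(0)\neq v$, then \eqref{lower} holds for some $C,\beta>0$.
\end{prop}

Under these hypotheses $v\in W^{2,q}$. Put $w=u-v$, and note that $\|w(t)\|$ is continuous, nonincreasing and tends to $0$. We will approximate $w$ to arbitrarily high order by functions which are analytic in a {\it fixed} complex region. This leads to the following inequality.

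\begin{lem}\label{three}
There is $\kappa\in(0,1]$ with the following property. For each $M\ge1$ there is $\varepsilon_M>0$ such that
$$
\|w(t+\sigma)\|\le\left(\|w(t+3\sigma)\|+\|w(t)\|^M\right)^\kappa+\|w(t)\|^M
$$
whenever $\|w(t)\|\le\varepsilon_M$ and $\sigma>0$.
\end{lem}

\begin{proof}
Set $\varepsilon=\|w(t)\|$. Since $w$ is bounded in $W^{2,q}$, interpolation gives $\|w(t)\|_\T\le C\varepsilon^\gamma$ with $\gamma=2/(qs)$. Choose an integer $K\ge2$ with $\gamma(K+1)>M$, and define
$$
a=DA(\nabla v),\qquad \mathcal N(z)=\dv\sum_{j=2}^K\frac1{j!}D^jA(\nabla v)[\nabla z,\dots,\nabla z].
$$
Each coefficient $D^jA(\nabla v)$ belongs to $W^{1,q}$. For $z\in\E$, the gradient $\nabla z$ is bounded and lies in $L^s(0,\infty;W^{1,q})$. By the product rule, $\mathcal N:\E\to\F$ is therefore a continuous polynomial with no constant or linear term.

For complex $\mu$, consider the problem
\begin{equation}\label{scaled}
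\partial_tz=\mu\left(\dv(a\nabla z)+\mathcal N(z)\right),\qquad z(0)=w(t).
\end{equation}
If $\mathcal S$ is the inverse of the isomorphism above, \eqref{scaled} reads
$$
z=\mathcal S\big((\mu-1)\dv(a\nabla z)+\mu\mathcal N(z),\,w(t)\big).
$$
Choose $\delta\in(0,1/2]$ so that the part of the right hand side which is linear in $z$ has norm at most $1/4$ when $|\mu-1|<\delta$. Observe that $\delta$ does not depend on $K$. On a ball in $\E$ whose radius depends on $K$, the nonlinear part has Lipschitz constant at most $1/4$.

Consequently, if $\varepsilon$ is small, \eqref{scaled} has a unique solution $z_\mu$ in this ball. It satisfies $\|z_\mu\|_\E\le C\varepsilon^\gamma$, and it is holomorphic in $\mu$, being the uniform limit of the Picard iterates. Decreasing $\varepsilon_M$, we may assume that $\|z_\mu(r)\|\le1$ for all $r\ge0$. The function $z:=z_1$ is real, and uniqueness gives $z_\mu(r)=z(\mu r)$ for real $\mu$.

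Let $n(\sigma)=\sup_{r\ge\sigma}\|z(r)\|$. For $r\ge\sigma$, the holomorphic function $\mu\mapsto z_\mu(r)$ has norm at most $1$ on the disc $|\mu-1|<\delta$ and at most $n(\sigma)$ on the radius $[1,1+\delta)$. Applying the two constants theorem at $\mu=1-\delta/2$, we find
$$
n((1-\delta/2)\sigma)\le n(\sigma)^{\kappa_0}
$$
for an absolute constant $\kappa_0\in(0,1)$. After finitely many iterations,
\begin{equation}\label{ntimes}
n(\sigma)\le n(3\sigma)^\kappa,
\end{equation}
where $\kappa$ depends only on $\delta$.

It remains to compare $z$ with $w$. By Taylor's theorem, $v+z$ solves \eqref{flow} up to an error $\dv\mathcal R$ with $|\mathcal R|\le C_K\varepsilon^{\gamma(K+1)}$. In view of \eqref{mono}, $y=w(t+\cdot)-z$ satisfies $y(0)=0$ and
$$
\frac12\frac{d}{dr}\|y\|^2\le-\theta\|\nabla y\|^2+\|\mathcal R\|\,\|\nabla y\|.
$$
Poincar\'e's inequality then gives $\sup_r\|y(r)\|\le C_K\varepsilon^{\gamma(K+1)}$, which is at most $\varepsilon^M$ for small $\varepsilon$. We conclude by \eqref{ntimes} and the monotonicity of $\|w\|$.
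\end{proof}

\begin{proof}[Proof of Proposition \ref{regular}]
Let $b=2/\kappa$ and $M=b^2$, and fix $0<\varepsilon_0<\min\{\varepsilon_M,1/3,\|w(0)\|\}$. Select times $t_0<t_1<\cdots$ with $\|w(t_n)\|=\varepsilon_0^{b^n}$. Suppose that $t_{n+2}-t_n\le3(t_{n+1}-t_n)$ for some $n$. Then Lemma \ref{three}, with $t=t_n$, $\sigma=t_{n+1}-t_n$ and $\varepsilon=\|w(t_n)\|$, gives
$$
\varepsilon^b\le(2\varepsilon^{b^2})^\kappa+\varepsilon^{b^2}\le3\varepsilon^{2b}.
$$
This is impossible since $\varepsilon<1/3$. Hence $t_{n+2}-t_{n+1}>2(t_{n+1}-t_n)$ for each $n$, and $t_{n+1}\ge2^n(t_1-t_0)$. As $\|w(t)\|\ge\varepsilon_0^{b^{n}}$ for $t\le t_n$, \eqref{lower} follows with $\beta=\log_2b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}$(i)$]
If $d=1$, then \eqref{mono} implies $|u_{xx}|\le\theta^{-1}|\partial_tu-h|$. So $u$ is bounded in $H^2$, and Proposition \ref{regular} applies with $q=2$.

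Let $d=2$. We may assume $A(0)=0$. We claim that for $2\le q\le q_0$ and $y\in(H^2\cap H^1_0)^N$,
\begin{equation}\label{ell}
\|y\|_{W^{2,q}}\le C\|f\|_q,\qquad f:=\dv A(\nabla y).
\end{equation}
Meyers's Estimate, with $a=\int_0^1DA(r\nabla y)dr$, bounds $\|\nabla y\|_q$. If $Z=\sum_lZ_l\partial_l$ is a smooth vector field tangent to $\partial\Omega$, then $Zy\in H^1_0$ and
$$
\dv\big(DA(\nabla y)\nabla(Zy)\big)=\dv\big(DA(\nabla y)[\nabla y\,DZ]\big)+Zf+\sum_{i,l}\partial_iZ_l\,\partial_l\big(A^i(\nabla y)\big),
$$
where $A^i$ is the $i$th column of $A$. The right hand side has $W^{-1,q}$ norm at most $C\|f\|_q$, so $\|\nabla(Zy)\|_q\le C\|f\|_q$. This controls all second derivatives except the double normal derivative near $\partial\Omega$. By \eqref{mono}, we can solve for that one in $DA(\nabla y):D^2y=f$, and \eqref{ell} follows.

Taking $q=2$ in \eqref{ell}, we see that $u$ is bounded in $H^2\subset L^\infty$. Now fix $2<q\le\min\{m,q_0,2+\theta^2\}$, and let $y=u(\cdot+\sigma)-u$ for $\sigma>0$. Testing the equation for $y$ with $|y|^{q-2}y$ gives
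$$
\frac1q\frac d{dt}\int_\Omega|y|^qdx\le-\left(\theta-\frac{q-2}\theta\right)\int_\Omega|y|^{q-2}|\nabla y|^2dx\le0 .
$$
Testing with $y$ gives $2\theta\int_0^\infty\|\nabla y\|^2dt\le\|y(0)\|^2\le C\sigma^2$. By Sobolev's inequality,
$$
t\|y(t)\|_q^2\le\int_0^t\|y(r)\|_q^2dr\le C\sigma^2 .
$$
Thus $\|\partial_tu\|_q\le Ct^{-1/2}$, and \eqref{ell} shows that $u$ is bounded in $W^{2,q}$ on $[t_*,\infty)$ for each $t_*>0$. As $u(t_*)\ne v$ for small $t_*$, Proposition \ref{regular} completes the proof.
\end{proof}

\section{One dimensional flows}\label{OneSect}
From now on, we use the remaining time $\tau=T-t$ as the time variable. Both of our constructions have two steps. First we find a function $w$ which vanishes at $\tau=0$ and solves a linear equation up to a small additional flux $g$. Then we express $g$ in terms of the players' gradients: the time is read off from $|\nabla w|$, and the position from the gradients of players who never move.

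\subsection{A nearly exact solution}
The solution of \eqref{model} that we need is concentrated near $x=0$. Its reflections from the two ends of a long interval are extremely small when they return to the center, and we cut them off there.

\begin{lem}\label{packet}
For each $M>10$, there are $X>1$ and smooth $w,g:[-X,X]\times(0,1]\to\C$ with the following properties.
\begin{enumerate}
\item[$(i)$] $-w_\tau=((1+ix)w_x+g)_x$ and $w(\pm X,\tau)=0$.
\item[$(ii)$] $g=0$ for $|x|\ge1/4$. All derivatives of $g$, of order zero or more, are $O(e^{-M/\tau})$, and all derivatives of $w$ are $O(e^{-8/\tau})$.
\item[$(iii)$] For $|x|\le1/2$ and small $\tau$,
$$
\log|w_x|=-\frac{\phi(x)}\tau-\frac32\log\tau+\phi_1(x,\tau),
$$
where $\phi$ is smooth, $9\le\phi<10$, and $\phi_1$ is smooth up to $\tau=0$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $x=\sinh2\sigma$, so that
$$
\zeta(x):=\sqrt{1+ix}=\cosh\sigma+i\sinh\sigma .
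$$
Let $X$ correspond to $e^\sigma=8M$. Note that $e^{|\sigma|}\le3/2$ when $|x|\le1/2$. The modified Bessel functions $f=K_0(2\zeta\sqrt\lambda)$ and $f=I_0(2\zeta\sqrt\lambda)$ solve $((1+ix)f_x)_x=-\lambda f$. Define
$$
W(x,\tau)=\frac1\tau e^{-(\zeta^2+4)/\tau}K_0(4\zeta/\tau).
$$
By Macdonald's formula \cite[10.32.18]{DLMF}, the Laplace transform of $W$ in $\tau$ is $2K_0(4\sqrt\lambda)K_0(2\zeta\sqrt\lambda)$. In particular, $-W_\tau=((1+ix)W_x)_x$. Since
$$
\sqrt{2z}\,e^zK_0(z)=\int_0^\infty e^{-r}r^{-1/2}\left(1+\frac r{2z}\right)^{-1/2}dr,\qquad\re z>0,
$$
we also have
\begin{equation}\label{Wform}
W=\tau^{-1/2}e^{-(2+\zeta)^2/\tau}\,W_1(x,\tau),
\end{equation}
where $W_1$ is smooth up to $\tau=0$ and $W_1(x,0)\ne0$. Set $\phi=\re(2+\zeta)^2=5+4\cosh\sigma$.

With $\zeta_X=\zeta(X)$ and $-1/2\le x\le X$, define the reflected wave
$$
\rho^+(x,\tau)=\frac1{\pi i}\int_{\re\lambda=\ell}e^{\lambda\tau}K_0(4\sqrt\lambda)K_0(2\zeta_X\sqrt\lambda)\frac{I_0(2\zeta\sqrt\lambda)}{I_0(2\zeta_X\sqrt\lambda)}\,d\lambda,\qquad \ell\ge1 .
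$$
The arguments of these Bessel functions stay in a closed subsector of the open right half plane, and their moduli are at least $1$. There $I_0$ has no zeros, and $K_0$ and $I_0$ are comparable in modulus to $z^{-1/2}e^{-z}$ and $z^{-1/2}e^{z}$, respectively \cite[10.40, 10.42]{DLMF}. So the integrand and each of its derivatives in $(x,\tau)$ are bounded by
$$
C|\lambda|^C\exp\left(\ell\tau-2\re(\eta\sqrt\lambda)\right),\qquad\eta:=2+2\zeta_X-\zeta .
$$
Now $\eta_+:=\re\eta+\im\eta\ge8M$ and $\eta_-:=\re\eta-\im\eta\ge1/2$. If $\sqrt\lambda=\alpha+i\beta$, then $\alpha^2-\beta^2=\ell$ and
$$
\re(\eta\sqrt\lambda)=\tfrac12\eta_+(\alpha-\beta)+\tfrac12\eta_-(\alpha+\beta)\ge\max\left\{2\sqrt{M\ell},\ \tfrac14\sqrt{|\lambda|}\right\}.
$$
Thus the integral converges and does not depend on $\ell$. Choosing $\ell=M/\tau^2$, we see that all derivatives of $\rho^+$ are $O(e^{-M/\tau})$. Moreover, $\rho^+$ solves the same equation as $W$, and $\rho^+(X,\tau)=W(X,\tau)$ by Laplace inversion. By symmetry, $\rho^-(x,\tau):=\overline{\rho^+(-x,\tau)}$ has the corresponding properties on $[-X,1/2]$.

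Let $\chi$ be smooth, with $\chi=0$ for $x\le-1/4$ and $\chi=1$ for $x\ge1/4$. Put
$$
w_0=W-\chi\rho^+-(1-\chi)\rho^-,\qquad E_0=-\partial_\tau w_0-((1+ix)\partial_xw_0)_x .
$$
Then $E_0$ is supported in $|x|\le1/4$, and all its derivatives are $O(e^{-M/\tau})$. To give the error mean zero, we set
$$
w=w_0+\chi'(x)\int_0^\tau\!\!\int_{-X}^XE_0\,dx\,d\tau' .
$$
The function $E=-w_\tau-((1+ix)w_x)_x$ has the same support and bounds, and $\int Edx=0$. So $(i)$ and $(ii)$ hold with $g=\int_{-X}^xE$. Finally, $(iii)$ follows from \eqref{Wform}, because $\zeta'\ne0$ and $\phi<10<M$ on $|x|\le1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{main2}}
Apply Lemma \ref{packet} with $M=10k+11$, identify $\C$ with $\R^2$, and write $P=w_x$. By $(iii)$, for $|x|\le1/2$ and small $\tau$,
$$
\partial_\tau\log|P|\ge1,\qquad |P|\ge e^{-10/\tau},
$$
and each derivative of $\log|P|$ is bounded by a power of $1/\tau$. For small $\xi\in\R^2\setminus\{0\}$, the equation $|P(x,\tau)|=|\xi|$ therefore determines $\tau$ as a smooth function of $(x,\log|\xi|)$, whose derivatives are again bounded by powers of $1/\tau$. Lemma \ref{clock} in the appendix provides a function $G(x,\xi)$, vanishing for $|x|\ge1/4$, with
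$$
\nabla_\xi G(x,P(x,\tau))=g(x,\tau).
$$
By its formula and $(ii)$, the derivatives of $G$ of order $j$ are
$$
O\big(e^{-(M-1)/\tau}|\xi|^{-j}\big)=O\big(|\xi|^{k+1-j}\big).
$$
So $G$ extends to a $C^k$ function for $x\in\R$ and small $\xi$, whose derivatives up to order $k$ vanish at $\xi=0$.

Choose $b\in C_c^\infty(\R)$ with $b(x)=x$ on $[-X,X]$. For small $\varepsilon>0$, let $\psi$ be a smooth function on $[0,\infty)$ which equals $1$ near $0$, vanishes on $[\varepsilon,\infty)$, and satisfies $0\le\psi\le1$ and $|r\psi'|+|r^2\psi''|\le\varepsilon$. A slowly varying function of $\log r$ will do. With $\xi=(p_1,p_2)$, define
\begin{gather*}
\Gamma(p)=\psi(|\xi|)G(p_3,\xi),\qquad Z(p)=\psi(|\xi|)b(p_3)p_1p_2,\\
L_1=\tfrac12p_1^2+\Gamma-Z,\qquad L_2=\tfrac12p_2^2+\Gamma+Z,\qquad L_3=\tfrac12p_3^2 .
\end{gather*}
All second derivatives of $\Gamma$ are $O(\varepsilon)$, and so are $Z_{p_1p_1},Z_{p_2p_2},Z_{p_1p_3},Z_{p_2p_3}$. The bounded function $Z_{p_1p_2}$ enters $DA$ antisymmetrically. Hence the symmetric part of $DA$ is $I+O(\varepsilon)$, and \eqref{mono} holds for small $\varepsilon$.

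Let $\Omega=(-X,X)$, $h=(0,0,-1)$ and $v_3=(x^2-X^2)/2$. As $v_3'=x$, the equilibrium is $v=(0,0,v_3)$. Choose $T$ so small that the preceding identities hold and $\psi=1$ near $|P(x,\tau)|$ for all $x\in\overline\Omega$ and $\tau\le T$. Then
$$
(A_1+iA_2)(P,x)=(1+ix)P+g .
$$
Extend $w$ by zero to $\tau\le0$. It follows that
$$
u(x,t)=\big(\re w(x,T-t),\ \im w(x,T-t),\ v_3(x)\big)
$$
is a smooth solution of \eqref{flow}, with $u(0)\ne v$ and $u(T)=v$. \qed

\section{Examples in higher dimensions}\label{HighSect}
Now suppose $d\ge2$, and write $r=|x|$. This time the linear equation is the heat equation, and the additional flux is supported in an annulus which shrinks to the origin. Each point $x\neq0$ is then finished with the nonlinearity before time $T$, which is what permits smooth Lagrangians.

\subsection{Gluing two solutions of the heat equation}
We will use the operator $\D=\tau^2\partial_\tau$.

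\begin{lem}\label{glue}
For each $\varepsilon>0$, there are $Y>1$, $R>0$, $\tau_*\in(0,R/(4Y))$ and smooth maps $w:\overline{B_R}\times(0,\tau_*]\to\R^{2d}$ and $g:\overline{B_R}\times(0,\tau_*]\to\R^{2d\times d}$ with the following properties, where $P=\nabla w$.
\begin{enumerate}
\item[$(i)$] $-w_\tau=\dv(P+g)$, $w=0$ on $\partial B_R$, and all derivatives of $w$, of order zero or more, are $O(e^{-1/(2\tau)})$.
\item[$(ii)$] $g=0$ unless $\tau<r<Y\tau$. The quantities $g$, $|P|$ and $g_\tau\cdot P$ depend only on $(r,\tau)$.
\item[$(iii)$] For $r\le4Y\tau$ and $j=0,1,2$, we have $|P|\ge e^{-1/\tau}$ and
$$
|\D^jP-P|\le\tfrac12|P|,\qquad|\D^jg|\le\varepsilon|P|,\qquad|\nabla\D^jP|+|\nabla\D^jg|\le C|P|/\tau .
$$
\end{enumerate}
\end{lem}

\begin{proof}
{\it 1. Profiles.} Let $\nu=d/2-1$, and set
$$
\mathsf J(z)=z^{-\nu}J_\nu(z),\qquad\mathsf H_l(z)=z^{-\nu}H^{(l)}_\nu(z)\quad(l=1,2)
$$
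in terms of Bessel and Hankel functions. As functions of $\rho=|y|$, $y\in\R^d$, these solve $\Delta\Phi+\Phi=0$, and $\mathsf J$ is smooth and nonzero at the origin. Consider
$$
\Phi^-=\sqrt\pi\,\mathsf J,\qquad\Phi^+=\im(\omega\mathsf H_1),
$$
where $\omega\in\C$ is any number of modulus $\sqrt2$. By the large argument asymptotics \cite[10.17]{DLMF} and uniqueness for ordinary differential equations, $|\Phi^\pm|+|(\Phi^\pm)'|$ is comparable to $\rho^{-(d-1)/2}$ for $\rho\ge1$, uniformly in $\omega$. The Hessian of a radial function has $\Phi'/\rho$ as an eigenvalue because $d\ge2$, and here its trace is $-\Phi$. Therefore
$$
|D^2\Phi^\pm|\ge c\big(|\Phi^\pm|+|(\Phi^\pm)'|/\rho\big).
$$
In particular, $|D^2\Phi^\pm|\ge c\rho^{-(d+1)/2}$ for $\rho\ge1$, and $|D^2\Phi^-|\ge c$ for $\rho\le1$.

Given $\delta>0$, choose $Y$ and a smooth $\chi_+:[0,\infty)\to[0,1]$ which vanishes on $[0,1]$, equals $1$ on $[Y,\infty)$, and satisfies $|\rho\chi_+'|+|\rho^2\chi_+''|\le\delta$. Put $\chi_-=1-\chi_+$ and
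$$
\mathcal P=\big(D^2(\chi_+\Phi^+),D^2(\chi_-\Phi^-)\big),\qquad\mathcal E^\pm=-2\nabla\chi_\pm\cdot\nabla\Phi^\pm-\Phi^\pm\Delta\chi_\pm .
$$
Every term containing a derivative of $\chi_\pm$ is at most $C\delta\rho^{-(d+1)/2}$, with $C$ depending only on $d$. Also, one of $\chi_\pm$ is at least $1/2$ at each point. So we can fix $\delta$, and with it $Y$, such that
\begin{equation}\label{profile}
|\mathcal P|\ge c(1+\rho)^{-(d+1)/2},\qquad|(\mathcal E^+I,\mathcal E^-I)|\le\tfrac\varepsilon4|\mathcal P|
\end{equation}
for all $y$ and $\omega$. Here $I$ is the $d\times d$ identity matrix.

{\it 2. Exact solutions.} For $0<R\le1/2$, let
$$
\eta_+=1+iR/2,\qquad\eta_-=\sqrt{1-R^2/4},\qquad S(\lambda)=e^{iR\lambda}(R\lambda)^{(d-1)/2}\mathsf H_2'(R\lambda).
$$
The function $S$ is holomorphic and bounded on $\re\lambda\ge1$. As $|\lambda|\to\infty$ there, it has a limit $S_\infty$ of modulus $\sqrt{2/\pi}$ \cite[10.17]{DLMF}. Integrating upward along any vertical line in this half plane, define
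$$
F^+=\im\frac1i\int e^{\tau\lambda^2-2\eta_+\lambda}S(\lambda)\mathsf H_1(\lambda r)\,d\lambda,\qquad
F^-=\frac1i\int e^{\tau\lambda^2-2\eta_-\lambda}\mathsf J(\lambda r)\,d\lambda .
$$
The derivatives of order $n$ in $x$ of $\mathsf J(\lambda r)$ are bounded by $C|\lambda|^ne^{|\im\lambda|r}$, and the same is true for $\mathsf H_1(\lambda r)$ when $|\lambda r|\ge1$. So both integrals converge and do not depend on the line. They are real solutions of $-F_\tau=\Delta F$, for $r>0$ in the case of $F^+$.

Furthermore, $\partial_rF^+(R,\tau)=0$. Indeed, after differentiating at $r=R$ the integrand becomes
$$
e^{\tau\lambda^2-2\lambda}(R\lambda)^{(d-1)/2}\lambda\,\mathsf H_2'(R\lambda)\mathsf H_1'(R\lambda).
$$
This is real for $\lambda>0$, so $1/i$ times its integral is real.

To estimate $F^\pm$, use the line $\lambda=z/\tau$ with $z=\eta_\pm+i\sqrt\tau s$, $s\in\R$, and put $y=x/\tau$. Then $\tau\lambda^2-2\eta_\pm\lambda=-\eta_\pm^2/\tau-s^2$, so
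\begin{equation}\label{gauss}
\tau^{2j+|\alpha|}\partial_\tau^j\partial_x^\alpha F^+=\im\left(\frac{e^{-\eta_+^2/\tau}}{\sqrt\tau}\int_\R e^{-s^2}z^{2j}S(z/\tau)\,\partial_y^\alpha[\mathsf H_1(z|y|)]\,ds\right),
\end{equation}
and similarly for $F^-$. Note that $\eta_+^2=\eta_-^2+iR$. Since $|\im z||y|\le R^2/(2\tau)+R|s|/\sqrt\tau$, each derivative of $F^+$ on $\tau\le r\le R$ and of $F^-$ on $r\le R$ is bounded by
\begin{equation}\label{crude}
C\tau^{-C}e^{-(1-R^2)/\tau}.
\end{equation}

Next, set $\mathsf a(\tau)=\tau^{-1/2}e^{-\eta_-^2/\tau}$ and $\omega=\sqrt\pi S_\infty e^{-iR/\tau}$. By dominated convergence, the integral in \eqref{gauss} tends to $\sqrt\pi S_\infty\eta_+^{2j}\partial_y^\alpha[\mathsf H_1(\eta_+|y|)]$ as $\tau\to0$, uniformly for $1\le|y|\le4Y$. Also $\eta_\pm\to1$ as $R\to0$. Hence, for each $j$ and $\alpha$,
\begin{equation}\label{asym}
\mathsf a^{-1}\tau^{2j+|\alpha|}\partial_\tau^j\partial_x^\alpha F^\pm=\partial_y^\alpha\Phi^\pm(y)+o(1).
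\end{equation}
Here $o(1)$ can be made uniformly as small as we wish, by choosing first $R$ and then $\tau_*$ small. The estimate holds on $1\le|y|\le4Y$ for $F^+$ and on $|y|\le4Y$ for $F^-$.

{\it 3. Gluing.} Define
\begin{gather*}
U^\pm=\chi_\pm(r/\tau)F^\pm,\qquad E^\pm=-(\partial_\tau+\Delta)U^\pm,\\
w=(\nabla U^+,\nabla U^-),\qquad g=(E^+I,E^-I).
\end{gather*}
Then $-w_\tau-\Delta w=(\nabla E^+,\nabla E^-)=\dv g$, and $w=(\nabla F^+,0)=0$ on $\partial B_R$. Together with \eqref{crude}, this proves $(i)$. Part $(ii)$ holds since $U^\pm$ is radial, $P=(D^2U^+,D^2U^-)$ and $g_\tau\cdot P=\sum_\pm E^\pm_\tau\Delta U^\pm$.

Finally, when $\D$ falls on a cutoff or on a power of $\tau$, it produces an extra factor $O(\tau)$. So \eqref{asym} gives, for $|y|\le4Y$ and $j=0,1,2$,
$$
\D^jP=\mathsf a\tau^{-2}\big(\mathcal P(y)+o(1)\big),\qquad\D^jE^\pm=\mathsf a\tau^{-2}\big(\mathcal E^\pm(y)+o(1)\big).
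$$
It also shows that the spatial gradients of these quantities are $O(\mathsf a\tau^{-3})$. Now $(iii)$ follows from \eqref{profile}.
\end{proof}

\subsection{A smooth flux law}
We next express $g$ in terms of $r$ and $P$.

\begin{lem}\label{law}
If $\varepsilon$ is sufficiently small in Lemma \ref{glue}, there are $r_0>0$ and a smooth function $G:(0,r_0)\times\R^{2d\times d}\to\R$ such that $B=\nabla_\xi G(r,\xi)$ satisfies $B(r,0)=0$,
$$
B(r,P(x,\tau))=g(x,\tau)\qquad(0<r<r_0,\ 0<\tau\le\tau_*),
$$
and
$$
|D_\xi B|\le\tfrac12,\qquad|B|+|\partial_rB|\le Ce^{-1/(3r)}.
$$
\end{lem}

\begin{proof}
Let $r_0<\tau_*$ and write $\sigma(r,\tau)=|P|$. On the interval $r/(4Y)\le\tau\le\tau_*$, part $(iii)$ of Lemma \ref{glue} gives
$$
\D\sigma\ge\sigma/2,\qquad|\D\sigma|+|\D^2\sigma|\le C_0\sigma
$$
for an absolute constant $C_0$. Define $G$ by Lemma \ref{clock} on this interval. By $(ii)$, it depends on $x$ only through $r$. It vanishes when $|\xi|\le\sigma(r,r/Y)$, and it is independent of $\xi$ when $|\xi|\ge\sigma(r,r)$. So $G$ extends smoothly to all $\xi$, with $B=0$ outside of this range.

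Lemma \ref{clock} gives $B(r,P)=g$ for $\tau\ge r/(4Y)$. For $\tau<r/(4Y)$, we have $g=0$ and
$$
|P|\le Ce^{-2Y/r}<e^{-Y/r}\le\sigma(r,r/Y)
$$
if $r_0$ is small. Thus $B(r,P)=0=g$ for these times as well.

For the bounds, we need only consider $|\xi|=\sigma(r,\tau)$ with $r/Y\le\tau\le r$. There $B(r,\xi)=\widetilde B(r,\tau,\xi)$, where
$$
\widetilde B=g+\frac{\D g\cdot\xi-\D g\cdot P}{\D\sigma}\,\frac\xi{|\xi|}.
$$
Part $(iii)$ yields $|D_\xi\widetilde B|\le C_1\varepsilon$ and $|\widetilde B|+|\D\widetilde B|\le C_1\varepsilon\sigma$ with an absolute constant $C_1$, and also $|\partial_r\widetilde B|+|\partial_r\sigma|\le C\sigma/\tau$. By the chain rule,
$$
D_\xi B=D_\xi\widetilde B+\frac{\D\widetilde B}{\D\sigma}\otimes\frac\xi{|\xi|},\qquad
\partial_rB=\partial_r\widetilde B-\frac{\partial_r\sigma}{\D\sigma}\,\D\widetilde B .
$$
Hence $|D_\xi B|\le3C_1\varepsilon$, which is at most $1/2$ for small $\varepsilon$. Likewise $|B|+|\partial_rB|\le C\sigma/\tau\le Ce^{-1/(3r)}$, by $(i)$ and $\tau\le r$.
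\end{proof}

\subsection{Proof of Theorem \ref{main1}$(ii)$}
Let $\Omega=B_R$. It remains to recover $r$ from the gradients of some stationary players. For $d\ge3$ we use Theorem 1 of \cite{SY}.

\begin{theorem}[The \v Sver\'ak--Yan Theorem]
Let $d\ge3$, and identify the symmetric traceless $d\times d$ matrices with $\R^n$. For each sufficiently small $\alpha>0$, there is a smooth, uniformly convex $L_0:\R^{n\times d}\to\R$ with bounded second derivatives such that
$$
V(x)=|x|^{-\alpha}\left(\frac{x\otimes x}{|x|}-\frac{|x|}dI\right)
$$
is a weak solution of $\dv\nabla L_0(\nabla V)=0$.
\end{theorem}

We fix such an $\alpha<1/2$. When $d=2$, we instead take
$$
n=2,\qquad L_0(Q)=\tfrac12|Q|^2,\qquad V(x)=(\log(1/r))^{1/3}x .
$$
In both cases, $V$ belongs to $H^2$ near the origin. Moreover, $|\nabla V|=\mu(r)$ is radial, with $\mu(r)\to\infty$ as $r\to0$ and $\mu'(r)\le-1$ for small $r$. Let $v_0$ be the product of $V$ with a function in $C_c^\infty(\Omega)$ which equals $1$ near the origin, and put
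$$
h_0=-\dv\nabla L_0(\nabla v_0).
$$
Then $v_0\in(H^2\cap H^1_0)^n$ and $h_0\in L^2$. If $d\ge3$, then $h_0$ vanishes near the origin, so $h_0\in C_c^\infty(\Omega)^n$.

Choose $r_1<r_0/2$ so small that $|\nabla v_0|=\mu(r)$ and $\mu'\le-1$ for $r\le2r_1$, while $|\nabla v_0|<\mu(2r_1)$ for $r>2r_1$. Let $\psi:(0,\infty)\to[0,1]$ be smooth, with $\psi=1$ on $(0,r_1]$, $\psi=0$ on $[3r_1/2,\infty)$ and $|\psi'|\le4/r_1$. For $Q\in\R^{n\times d}$ and $\xi\in\R^{2d\times d}$, define
$$
\Gamma(Q,\xi)=
\begin{cases}
\psi(r)G(r,\xi)\ \text{ with }r=\mu^{-1}(|Q|),&|Q|>\mu(2r_1)\\
0,&\text{otherwise.}
\end{cases}
$$
This function is smooth, and Lemma \ref{law} gives
$$
|D^2_\xi\Gamma|\le\tfrac12,\qquad|D_Q\nabla_\xi\Gamma|\le Cr_1^{-1}e^{-1/(6r_1)}.
$$

Consider the game with $N=n+2d$ players, $p=(Q,\xi)$ and $h=(h_0,0)$, in which the first $n$ players have the Lagrangian $L_0(Q)$ and the others have the Lagrangian $\frac12|\xi|^2+\Gamma(Q,\xi)$. Then
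$$
A(Q,\xi)=\big(\nabla L_0(Q),\ \xi+\nabla_\xi\Gamma(Q,\xi)\big).
$$
The diagonal blocks of $DA$ are bounded and uniformly positive, and the off-diagonal block tends uniformly to $0$ as $r_1\to0$. So \eqref{mono} holds for small $r_1$. Since $\nabla_\xi\Gamma(Q,0)=0$, the equilibrium is $v=(v_0,0)$.

Finally, let $T=r_1/Y$. For $0<\tau\le T$, we have $g=0$ wherever $r\ge r_1$. Therefore
$$
\nabla_\xi\Gamma(\nabla v_0,\nabla w)=\psi(r)g=g
$$
in $\Omega\setminus\{0\}$. Extend $w$ by zero to $\tau\le0$; by Lemma \ref{glue}$(i)$, the extension is smooth. We conclude that
$$
u(x,t)=\big(v_0(x),\ w(x,T-t)\big)
$$
is a solution of \eqref{flow} with $u(0)\ne v$ and $u(T)=v$. \qed

\appendix
\section{Prescribed fluxes}
Both constructions used the following observation, which realizes a given flux along a curve as the gradient of a function.

\begin{lem}\label{clock}
Suppose $P,g:(0,\tau_*]\to\R^l$ are smooth and $g'\cdot P$ is integrable. Assume that $\sigma=|P|$ satisfies $\sigma>0$ and $\sigma'>0$ on an interval $J$. For $|\xi|\in\sigma(J)$, let $\tau\in J$ be the solution of $\sigma(\tau)=|\xi|$, and define
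$$
G(\xi)=g(\tau)\cdot\xi-\int_0^\tau g'(s)\cdot P(s)\,ds .
$$
Then
$$
\nabla G(\xi)=g(\tau)+\frac{g'(\tau)\cdot(\xi-P(\tau))}{\sigma'(\tau)}\,\frac\xi{|\xi|}.
$$
In particular, $\nabla G(P(\tau))=g(\tau)$ for $\tau\in J$. If $P$, $g$ and the integral depend smoothly on a parameter, then so does $G$.
\end{lem}

\begin{proof}
By the implicit function theorem, $\tau$ is a smooth function of $\xi$ and the parameter, and $\nabla_\xi\tau=\xi/(|\xi|\sigma'(\tau))$. The formula is now the chain rule. Its last term vanishes at $\xi=P(\tau)$.
\end{proof}

\end{document}
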